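# ONE FREQUENCY SUFFICES: THE COST OF FREEZING THE SPECTRUM OF A DEEP STATE-SPACE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state-space model (SSM) stores its past in modes, each with a frequency and a decay rate. These are usually trained, yet spectra that are generated in advance and frozen often perform almost as well. Existing guarantees for frozen spectra concern one recurrent layer, which needs $\Omega(T)$ eigenvalues to imitate an arbitrary trained mode over $T$ steps. We determine the cost of freezing in deep gated models at logarithmic precision. An explicit spectrum of $O(\log T)$ eigenvalues, only one of which oscillates, simulates every trained time-invariant diagonal SSM. Depth and state size grow by constant factors, apart from a shared clock of polylogarithmic size. We then identify the two properties of a spectrum that govern this. First, the overhead in state size equals, up to constants, the largest ratio between neighbouring memory horizons. The lower bound allows arbitrary pointwise nonlinearities and shows that $\Omega(\log T)$ eigenvalues are necessary. Second, a fixed set of frequencies generates all others, at bounded depth and polylogarithmic size, if and only if it is not Liouville. Otherwise polynomial size is required along a sequence of horizons.

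## 1 INTRODUCTION

A signal contains components that oscillate at different rates and stay relevant for different lengths of time. A diagonal SSM represents them by modes $x_t=\lambda x_{t-1}+v_t$. The argument of $\lambda$ sets the frequency of a mode, and its modulus sets how long the mode remembers. We call the set of these eigenvalues the spectrum. Oscillatory SSMs (Rusch & Rus, 2025) draw it at random and train it.

SpecOSS (Anonymous, 2027) generates the spectrum from an orthogonal basis, and finds that it can often be left untrained. Its theory bounds the kernel error of one layer by the largest gap between neighbouring frequencies. This leaves open when a frozen spectrum can stand in for *every* trained one. A single layer cannot do so with fewer than about $T/2$ eigenvalues (Remark 1). The models used in practice, however, are deep and have multiplicative gates.

With depth and gates, the gaps between frequencies stop mattering. From one undamped mode, a network of bounded depth can compute the binary digits of the time index, and from these any frequency at all. Gaps between decay rates cannot be closed in this way. A network that keeps receiving input must erase what it has stored, and modes that decay too slowly or too quickly are poor substitutes for one that decays at the right rate.

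Our contributions are: (i) We show that a frozen spectrum with one suitable frequency simulates every trained model, with a state overhead proportional to its largest ratio of memory horizons (Theorem 1). (ii) We prove a matching lower bound through a dissipation inequality with a sharp constant (Theorem 2). (iii) We characterise the suitable frequencies exactly (Theorem 3). (iv) We deduce that $\Theta(\log T)$ frozen eigenvalues are necessary and sufficient for constant overhead, and compute the overhead of the Sturm–Liouville spectra (Section 5).

## 2 RELATED WORK

**Frozen spectra.** Lanthaler et al. (2023) and Huang et al. (2025) prove universality and rates for neural oscillators, and Anonymous (2027) obtains these rates with frozen harmonic frequencies. Orvieto et al. (2024) prove universality for a fixed recurrence whose state is as large as the input sequence. Polylogarithmically many fixed filters suffice for symmetric linear systems (Hazan et al., 2017), which excludes general oscillation. Cao (2026) argues for geometric decay rates through the linear approximation of power-law kernels. Boyer et al. (2025) show that undamped oscillators, under either standard discretisation, reach only a null set of eigenvalues. These results concern one recurrent layer. We treat every target eigenvalue and prove lower bounds against deep nonlinear networks.

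**Deep recurrences.** Merrill et al. (2024), Sarrof et al. (2024), Shakerinava et al. (2026) and Zubić et al. (2026) study the discrete tasks that deep SSMs can solve with free eigenvalues. That reversible dynamics cannot forget goes back to Landauer (1961), and was pointed out for recurrent networks by MacKay et al. (2018). Theorem 2 quantifies this for an arbitrary mixture of decay rates. Its division of modes into reversible and forgetful ones is in the spirit of Krohn & Rhodes (1965).

**Borrowed tools.** Shifting a frequency by modulating the input and demodulating the output is classical heterodyning, and also underlies rotary embeddings (Su et al., 2021). It presupposes a carrier at the required frequency, which our networks must produce themselves. Alternating copies of a filter appear in Wang & Smith (1997). Lemma 1 combines the bounded remainder intervals of Hecke (1922) with the Denjoy–Koksma inequality (Herman, 1979). Counting polynomial pieces to bound oscillation follows Telgarsky (2016).

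## 3 BACKGROUND

**Networks.** Time runs over $t=1,\dots,T$, and each input channel satisfies $u_t\in\mathbb C$, $|u_t|\le1$. A *network* is a directed acyclic graph of units. The arguments of a unit, and the outputs, are affine combinations of real and imaginary parts of the inputs and of earlier units at the same step. A unit is one of the following:

- a *mode* $x_t=\lambda x_{t-1}+v_t$, with $x_0=0$, $|\lambda|\le 1$ and argument (or forcing) $v_t$;
- a *pointwise unit*: a ReLU, GELU or sigmoid $\sigma$ of a real argument, or a product of two arguments.

This includes stacks of diagonal SSM layers with gated linear units and skip connections. The *size* is the number of units, and the *depth* is the largest number of units on a path. A mode is *driven* if a path leads to it from the input. A *$\Lambda$-network* takes its eigenvalues from the finite set $\Lambda$, with repetition allowed. Its other weights are free.

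**Precision.** A *run at precision $b$* adds an arbitrary complex error of modulus at most $e^{-b}$ to each mode at each step. A network *realises* a sequence map with accuracy $\varepsilon$ at precision $b$ if:

- its weights are bounded by $e^b$;
- for every input and every such run, all units are bounded by $e^b$ and every output is within $\varepsilon$ of its target.

Any partial run can be continued without errors, so every forcing is bounded by $2e^b$. To realise *the mode $\mu$* is to realise $u\mapsto\sum_{s\le t}\mu^{t-s}u_s$.

**Oscillators.** The oscillator $x''=-Ax+v$ with step $\Delta t$ has a conjugate pair of discrete eigenvalues. Under the implicit (IM) scheme, $|\lambda|^2=(1+\Delta t^2A)^{-1}$. Under the implicit–explicit (IMEX) scheme with $0<\Delta t^2A<4$, we have $|\lambda|=1$ and $\lambda+\lambda^{-1}=2-\Delta t^2A$. In eigencoordinates, an oscillator whose position and velocity are both read out is a mode with real forcing, and two of them give complex forcing. Freezing $\lambda$ freezes $\Delta t$ as well as $A$.

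## 4 SIMULATION WITH A FROZEN SPECTRUM

### 4.1 Generating frequency and decay

**Frequency.** Write $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to the nearest integer. A finite subset $\Lambda_0$ of the unit circle is *Diophantine* if it is nonempty and, for some $\kappa$,

$$\max_{e(\theta)\in\Lambda_0}\|q\theta\|\ge q^{-\kappa}\qquad\text{for all integers }q\ge2. \tag{1}$$

For one eigenvalue, this says that $\theta$ is neither rational nor a Liouville number.

Counting the visits of $e(\theta t)$ to suitable arcs gives counters $\lfloor\gamma t\rfloor$ at a sparse set of rates $\gamma$. A fast counter enumerates integers between its ticks, which lets the network multiply the rate of a slow counter by a large integer. Under (1), boundedly many multiplications fill each gap between the available rates.

**Decay.** At accuracy $e^{-a}$, the *memory horizon* of $\lambda$ is

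$$\ell(\lambda)=\frac{a}{\ln(1/|\lambda|)}\in[0,\infty].$$

List $1$, $T$ and the horizons of $\Lambda$ between them as $1=s_0<\dots<s_k=T$. The *horizon gap* is

$$G=\max_j\ s_{j+1}/s_j. \tag{2}$$

Multiplying $a$ by a constant changes $G$ by at most a constant factor.

To imitate a mode $\mu$, we cut time into blocks and assign them cyclically to copies of a slower frozen mode. Modulation corrects the frequency and decay while a copy is in use. The copy then rests until its contents have faded.

### 4.2 Theory

**Assumptions.** **(A1)** (accuracy) $T\ge32$ and $a\ge\max\{8,\ln T\}$. The main case is $a=\Theta(\log T)$. **(A2)** (clock) $\Lambda$ contains a fixed Diophantine set $\Lambda_0$. The rest of $\Lambda$ may depend on $T$ and $a$. Implied constants under (A2) depend only on $\Lambda_0$.

**Theorem 1** (Frozen spectra simulate trained ones; proof in Appendix B). *Assume (A1) and (A2). Let a network with arbitrary eigenvalues, depth $d$, size $W$ and $N\ge1$ modes realise a map at precision $a/3$. Then a $\Lambda$-network realises the same map with the same accuracy at precision $O(a)$. It has depth $O(d)$, size $W+O(GNa^2)$, and*

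$$O(GN)+O(\log T\log\log T)$$

*modes. The modes counted by the second term are not driven.*

**Interpretation.** The cost depends on neither the trained frequencies nor the spacing of the frozen ones. When $G=O(1)$, training the eigenvalues saves at most a constant factor in depth and in driven state.

**Theorem 2** (Dissipation inequality; proof in Appendix C). *Assume (A1), and let $K,L\ge1$. Consider networks with at most $L$ driven modes on any path, whose pointwise units may be arbitrary functions of their arguments and of $t$.*

*(a) Let $\ell=\ell(\mu)\in[4L,T]$. If such a network realises the mode $\mu$ on each of $n$ input channels, with accuracy $e^{-a}$ at precision $Ka$, then the horizons $\ell_j$ of its driven modes satisfy*

$$\sum_{j:\ \ell_j>\ell/(24KL)}\Big(\frac1{\ell_j}+\frac{6K}{T}\Big)\ \ge\ \frac{n}{\ell}\cdot\frac1{1+4/a+2/\ell}. \tag{3}$$

*(b) For every $\Lambda$ with $G\ge24KL$, there is a $\mu$ for which every such $\Lambda$-network has at least $nG/(336K^2L)$ driven modes.*

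**Interpretation.** At bounded depth and precision $O(a)$, the worst-case overhead of a spectrum satisfying (A2) is $\Theta(G)$. Inequality (3) gives the reason. The network must dissipate as fast as its target, and modes much faster than the target contribute nothing, however many there are.

The constant in (3) is sharp. For any $\eta\in(0,1]$, Proposition 2 uses $\lceil(1+\eta)\ell'/\ell\rceil$ modes of horizon $\ell'$. When $1\ll\ell\ll\ell'\ll T$, inequality (3) demands $(1-o(1))\ell'/\ell$ of them.

**Theorem 3** (Frequency dichotomy; proof in Appendix D). *Fix a finite spectrum $\Lambda$, independent of $T$, and let $\Lambda_0$ be its part on the unit circle.*

*(a) If $\Lambda_0$ is Diophantine, then every mode with $|\mu|=1$ is realised with accuracy $1/T$ at precision $O(\log T)$ by a $\Lambda$-network of depth $O(1)$ and size $O(\log^2T)$.*

*(b) Otherwise, for all $d$ and $K$, there are infinitely many $T$ with the following property. For some $|\mu|=1$, every $\Lambda$-network of depth at most $d$ that realises $\mu$ with accuracy $1/4$ at precision $K\ln T$ has size at least $T^{1/(3d)}$. This holds even if $t$ is supplied as an input.*

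**Interpretation.** One well-chosen frequency generates all the others. No fixed collection of roots of unity and damped modes does so efficiently, however finely it covers the band. The bound on depth is essential, since $O(\log T)$ successive comparisons extract the digits of $t$ from a time channel.

**Remark 1** (One layer is not enough). Suppose $|\Lambda|=m$ and every forcing is affine in the input. If $T>2m+1$, there is a real input with $\max_s|u_s|=1$, $u_T=0$ and $\sum_s\lambda^{T-s}u_s=0$ for all $\lambda\in\Lambda$. Any pointwise decoder gives the same final output on $u$ and $-u$. By Parseval's identity, $|\sum_s\mu^{T-s}u_s|\ge1$ for some $|\mu|=1$, so the error for that mode is at least $1$.

## 5 CONSEQUENCES FOR GENERATED SPECTRA

### 5.1 A universal spectrum

We use the following consequence of Baker's theory (Baker & Wüstholz, 1993). If $\lambda$ is algebraic and not a root of unity, then $|\lambda^q-1|\ge q^{-\kappa}$ for some $\kappa$ and all $q\ge2$.

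**Corollary 1.** *Every IMEX oscillator with rational $\Delta t^2A\in(0,1)$ supplies (A2). In particular, Theorem 1 holds with $G\le2$ for*

$$\Lambda^\star=\Big\{\tfrac{3+i\sqrt7}{4}\Big\}\cup\big\{e^{-a/2^j}:0\le j\le\log_2T\big\}.$$

*Proof.* The number $\lambda+\lambda^{-1}$ is rational but not an integer. Hence $\lambda=e(\theta)$ is algebraic and not a root of unity. Since $|\lambda^q-1|\le2\pi\|q\theta\|$, condition (1) follows. The first element of $\Lambda^\star$ has $\Delta t^2A=1/2$, and the others have horizons $2^j$. □

**Corollary 2.** *A spectrum with $m$ damped eigenvalues has $G\ge T^{1/(m+1)}$, with equality for the horizons $T^{j/(m+1)}$, $1\le j\le m$. If it realises every mode with accuracy $e^{-a}$ at precision $O(a)$ using $O(1)$ driven modes, at any depth, then $m=\Omega(\log T)$.*

*Proof.* The ratios in (2) number at most $m+1$ and have product $T$. If $N\ge1$ driven modes always suffice at precision $Ka$, then Theorem 2(b) with $n=1$ and $L=N$ gives $G\le336K^2N^2$. □

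### 5.2 Sturm–Liouville spectra

Take $a=\ln T$ and $\Delta t=1$, normalise the first $m\ge3$ eigenvalues of a basis to have maximum $1$, and omit any zero eigenvalue. Under IM, the horizons are $2a/\ln(1+A_k)\asymp a/A_k$. Neighbouring $A_k$ differ by a factor of at most $4$, and so do neighbouring horizons. The two ends of the range therefore determine $G$, which gives Table 1.

Table 1: Overhead of frozen spectra with $m$ modes, each joined with one IMEX mode from Corollary 1.

| spectrum | longest finite horizon | overhead $G$ |
|---|---|---|
| Hermite $2k+1$, Laguerre $k$ (IM) | $\Theta(m\log T)$ | $\Theta(\log T+T/(m\log T))$ |
| Legendre $k(k+1)$, Chebyshev and Fourier $k^2$ (IM) | $\Theta(m^2\log T)$ | $\Theta(\log T+T/(m^2\log T))$ |
| any basis (IMEX) | none | $T$ |
| geometric horizons | $T^{m/(m+1)}$ | $T^{1/(m+1)}$ |

The table describes fixed steps, whereas SpecOSS by default learns its steps, which moves the horizons under IM. Anonymous (2027) suggests, as an extension, generating the frequencies and learning the damping. Theorems 1–3 support that division.

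## 6 CONCLUSION

In a deep gated SSM, one frozen frequency and a geometric ladder of decay rates replace every trained spectrum. The Diophantine condition and the horizon gap describe what a frozen spectrum must provide. These are statements about expressivity. The constructions use weights as large as $T^{O(1)}$ and a depth that depends on the exponent in (1), and we do not show that gradient descent finds them.

# TECHNICAL APPENDICES

## A THE DIGITS OF TIME

### A.1 Basic operations

Assume (A1) and (A2), and write $\{x\}=x-\lfloor x\rfloor$. Let $D$ be the power of two with $T<D\le2T$. A *rate* is a number $\gamma\in(0,1]$ with $D\gamma\in\mathbb Z$. Its *counter* is the signal $\lfloor\gamma t\rfloor$. We use three operations.

**Sums.** Let $\lambda\in\Lambda_0\setminus\{1\}$, which is nonempty by (1). A mode forced by $1$ equals $(1-\lambda^t)/(1-\lambda)$, which provides $\lambda^t$ and its conjugate $\lambda^{-t}$. Forcing another mode by $\lambda^tv_t$ and multiplying it by $\lambda^{-t}$ gives $\sum_{s\le t}v_s$. In particular, $t$ is available.

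**Comparisons.** Suppose a real signal always satisfies $w\le0$ or $w\ge g$, with $g\ge T^{-O(1)}$. Then

$$\mathbf 1[w>0]=\mathrm{ReLU}(2w/g-\tfrac12)-\mathrm{ReLU}(2w/g-\tfrac32),$$

and errors of up to $g/4$ in $w$ do not affect the right side. This decides every inequality between multiples of $1/D'$, for a fixed integer $D'\le D$.

**Rounding.** If an integer signal $c_t$ satisfies $|c_t-\gamma t|\le k$, then $O(k)$ comparisons give $\lfloor\gamma t\rfloor=c_t+\lfloor\gamma t-c_t\rfloor$.

The networks in this appendix have bounded depth, and their sizes and weights are $T^{O(1)}$. A run at precision $b$ therefore changes each signal by at most $T^{O(1)}e^{-b}$. For $b$ a large enough multiple of $a$, no comparison changes its value, so we may argue in exact arithmetic.

### A.2 Counters at sparse rates

**Lemma 1.** *There is $\kappa_1\ge1$ such that, for every $X\in[2,D]$, the counter of some rate $\gamma\in[X^{-\kappa_1},2/X]$ is computed by $O(1)$ units.*

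*Proof.* For $e(\theta)\in\Lambda_0$, let $q_\theta$ be the least positive integer with $\|q_\theta\theta\|\le1/X$. Dirichlet's theorem gives $q_\theta\le X$. Put $q_*=2\prod_\theta q_\theta\le X^{|\Lambda_0|+1}$. Since $\|q_*\theta\|\le q_*\|q_\theta\theta\|$, condition (1) yields a $\theta$ for which $q=q_\theta$ satisfies

$$X^{-\kappa_1}\le\delta:=\|q\theta\|\le1/X,\qquad\kappa_1=(|\Lambda_0|+1)(\kappa+1).$$

Let $h$ be an integer nearest to $q\theta$. By minimality, $\gcd(h,q)=1$. Also $|\theta-h/q|\le q^{-2}$.

For every $x$,

$$\Big|\sum_{j=0}^{q-1}\{x+j\theta\}-\frac q2\Big|\le4. \tag{4}$$

Indeed, with $h/q$ in place of $\theta$, the sum equals $(q-1)/2+\{qx\}$. Restoring $\theta$ moves each point by less than $1/q$, and at most two points cross an integer.

Next, $\mathbf 1[\{x\}<\delta]-\delta=\{x-\delta\}-\{x\}$, and $\delta\equiv\pm q\theta\pmod1$. Sum this identity over $x=x_0+s\theta$, $1\le s\le t$. The right side telescopes to the difference of two sums of the form in (4). Hence

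$$c_t=\sum_{s\le t}\mathbf 1[\{x_0+s\theta\}<\delta]\quad\text{satisfies}\quad|c_t-\delta t|\le8.$$

Choose $x_0$ so that every $y=x_0+s\theta$, $1\le s\le T$, is at distance at least $1/(8T)$ from both $0$ and $\delta$ modulo $1$. The excluded values of $x_0$ have measure at most $1/2$, so this is possible. The signal

$$\cos(2\pi y-\pi\delta)-\cos\pi\delta=2\sin(\pi y)\sin(\pi(\delta-y))$$

is affine in the real and imaginary parts of $e(\theta s)$. It has modulus at least $1/(8T^2)$, and is positive exactly when $\{y\}<\delta$. One comparison and one sum therefore compute $c_t$.

Finally, put $\gamma=\lceil D\delta\rceil/D$. Then $\gamma$ lies in the stated range and $|c_t-\gamma t|\le9$, so rounding gives its counter. □

### A.3 Multiplying a rate

**Lemma 2.** *Let $\gamma=1/p$ and $\alpha$ be rates, and let $M$ be an integer with $1\le M\le p-1$ and $M\alpha\le\gamma$. Given the counters of $\gamma$ and $\alpha$, the counter of $M\alpha$ is computed by $O(1)$ further units.*

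*Proof.* Call $i=\lfloor\gamma t\rfloor$ the epoch of $t$, and put $\xi_t=t-pi$. Epoch $i$ starts at $t_i=\lceil pi\rceil$ and has at least $\lfloor p\rfloor$ steps, where epoch $0$ includes $t=0$. A step $s\ge1$ starts an epoch exactly when $\xi_s<1$, and the preceding epoch then has length $\lfloor p+\xi_s\rfloor$. The position $r_t=t-t_i$ within the epoch is therefore

$$r_t=t-\sum_{s\le t}\mathbf 1[\xi_s<1]\,\big(\lfloor p\rfloor+\mathbf 1[\xi_s\ge1-\{p\}]\big).$$

In every complete epoch, $r_t$ takes each of the values $1,\dots,M$ exactly once.

Since $0\le\alpha t-\alpha pi<1$, we have $\lfloor\alpha pi\rfloor=\lfloor\alpha t\rfloor-\mathbf 1[\alpha pi<\lfloor\alpha t\rfloor]$. This gives the signal $\varphi_i=\{\alpha pi\}$, which is constant on each epoch. Define

$$f_t=\mathbf 1[M\varphi_i<r_t\le M\varphi_i+M\alpha p].$$

The interval $(M\varphi_i,M\varphi_i+M\alpha p]$ lies in $(0,M+1)$, so the sum of $f_t$ over a complete epoch counts the integers in it. As $M\alpha pi-M\varphi_i$ is an integer, that count is

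$$\lfloor M\alpha p(i+1)\rfloor-\lfloor M\alpha pi\rfloor\in\{0,1\}.$$

During epoch $i$, both $c_t=\sum_{s\le t}f_s$ and $\lfloor M\alpha t\rfloor$ thus lie between $\lfloor M\alpha pi\rfloor$ and $\lfloor M\alpha p(i+1)\rfloor$. Hence $|c_t-M\alpha t|\le2$, and rounding gives the counter. All quantities compared before this last step are multiples of $1/(D\gamma)$. □

### A.4 All rates

**Proposition 1.** *Under (A1) and (A2), the counter of any rate is computed at bounded depth by $O(\log\log T)$ units. The binary digits of $t$ are computed exactly, at bounded depth and precision $O(a)$, by $O(\log T\log\log T)$ units that do not depend on the input.*

*Proof.* Let $X_j=32^{2^j}$, and let $J=O(\log\log T)$ be the first index with $X_J>D$. For $j<J$, take $\gamma_j$ from Lemma 1 with $X=X_j$. Put $\gamma_J=1/D$, whose counter is zero. With $p_j=1/\gamma_j$, we have $p_0=O(1)$ and, for $1\le j\le J$,

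$$p_{j-1}\ge X_{j-1}/2\ge16,\qquad p_j\le X_{j-1}^{2\kappa_1}\le p_{j-1}^{3\kappa_1}.$$

Expand a rate $\beta$ greedily as $\sum_{j=0}^JM_j\gamma_j$, taking each integer $M_j\ge0$ in turn as large as possible. Nothing remains at the end, because $\gamma_J=1/D$. We have $M_0\le p_0$, and $M_j\gamma_j<\gamma_{j-1}$ for $j\ge1$.

Fix $j\ge1$ with $M_j>0$. Write $M_j=\sum_hd_hg^h$ in base $g=\lfloor p_{j-1}\rfloor-1\ge\sqrt{p_{j-1}}$. Since $M_j<p_j$, there are at most $6\kappa_1+1$ digits. Apply Lemma 2 with $\gamma=\gamma_{j-1}$ to obtain successively the counters of $g^h\gamma_j$, and then those of the nonzero $d_hg^h\gamma_j$. The lemma applies because each multiplier is at most $g$ and each resulting rate is at most $M_j\gamma_j$. This takes $O(1)$ units, and the different $j$ are handled in parallel.

Add the counters of the rates $d_hg^h\gamma_j$ to $M_0\lfloor\gamma_0t\rfloor$. The result is an integer within $O(J)$ of $\beta t$, and rounding gives $\lfloor\beta t\rfloor$.

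The digits are $\mathrm{bit}_j(t)=\lfloor2^{-j}t\rfloor-2\lfloor2^{-j-1}t\rfloor$ for $0\le j<\log_2D$. A final comparison makes each digit exact in every run. □

## B PROOF OF THEOREM 1

### B.1 Exponentials

**Lemma 3.** *Let $c\in\{1/2,2\pi i\}$ and let $k\ge1$ be an integer. On $[-k,k]$, the function $e^{cx}$ is computed with error $O(e^{-2k})$ by $O(k^2)$ pointwise units of depth two, with weights $e^{O(k)}$.*

*Proof.* The moment generating function of the logistic distribution gives

$$\int_{\mathbb R}\sigma'(x-y)e^{cy}\,dy=\frac{\pi c}{\sin\pi c}\,e^{cx}.$$

For $|x|\le k$, the integrand is analytic in $|\operatorname{Im}y|\le1$ and is $O(e^{k-|\operatorname{Re}y|/2})$ there. For a decaying analytic function on this strip, with $L^1$ norm at most $I$ on horizontal lines, the trapezoidal rule with step $h$ has error at most $2I/(e^{2\pi/h}-1)$ (Trefethen & Weideman, 2014, Theorem 5.1). Take $h=1/k$ and discard the nodes with $|y|>6k$. The total error is $O(e^{-2k})$. Each remaining term uses one sigmoid and one product, since $\sigma'=\sigma(1-\sigma)$. □

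### B.2 One mode

**Proposition 2.** *Assume (A1) and (A2), fix $\eta\in(0,1]$, and suppose the digits of $t$ are given. Let $\ell=\ell(\mu)\in[1/2,T]$, let $\lambda\in\Lambda$ have $\ell(\lambda)\ge\ell$, and put $\ell'=\min\{\ell(\lambda),T\}$. Then the mode $\mu$ is realised with accuracy $e^{-a}$ using*

$$R=\lceil(1+\eta)\ell'/\ell\rceil$$

*parallel modes of eigenvalue $\lambda$, at bounded depth, size $O_\eta(Ra^2)$ and precision $O_\eta(a)$. If $\ell>T$, one mode from $\Lambda_0$ suffices. If $\ell<1/2$, no mode is needed.*

*Proof.* Write $\lambda/\mu=e^\alpha e(\beta)$, where $0\le\alpha\le a/\ell$. Put $B=\lceil3\ell/\eta\rceil$ and $Q=RB$, and note that $R\ge2$. For $0\le j<R$, let $r_j(t)=(t-jB)\bmod Q$, and define

$$x^j_t=\lambda x^j_{t-1}+\mathbf 1[r_j(t)<B]\,e^{\alpha r_j(t)}e(\beta t)\,u_t,$$

$$y_t=\sum_j\mathbf 1[r_j(t)<2B]\,e^{-\alpha r_j(t)}e(-\beta t)\,x^j_t.$$

The block $[iB,(i+1)B)$ is written into mode $i\bmod R$. The output reads the two modes that hold the current and previous blocks.

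*Accuracy.* If $s\le t$ lies in one of those two blocks, then $r_j(t)-r_j(s)=t-s$ for its mode $j$. The coefficient of $u_s$ in $y_t$ is then $\lambda^{t-s}(\mu/\lambda)^{t-s}=\mu^{t-s}$, as required.

For older $s$, the target coefficient has modulus at most $|\mu|^B\le e^{-3a}$. The actual coefficient vanishes unless $s$ belongs to an earlier cycle of a mode being read. In that case $t-s=r_j(t)-r_j(s)+hQ$ with $h\ge1$, and the coefficient has modulus

$$|\lambda|^{hQ}|\mu|^{r_j(t)-r_j(s)}\le|\lambda|^Q|\mu|^{-B}.$$

If $\ell(\lambda)\le T$, this is at most $e^{-\eta aB/\ell}\le e^{-3a}$. If $\ell(\lambda)>T$, then $Q>T$ and no mode is reused. The total error is thus at most $2Te^{-3a}\le2e^{-2a}$.

*Implementation.* The integer $(-jB\bmod Q)+\sum_h\mathrm{bit}_h(t)(2^h\bmod Q)$ is congruent to $r_j(t)$ modulo $Q$ and is $O(Q\log T)$. Hence $O(\log T)$ comparisons give $r_j(t)$ and both indicators exactly. Here $Q=O(T/\eta)$. Likewise,

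$$e(\beta t)=e\Big(\sum_h\mathrm{bit}_h(t)\{2^h\beta\}\Big),$$

and the argument on the right is $O(\log T)$.

Inside the exponentials we may replace $r_j$ by $\min\{r_j,2B\}$, so the exponents are at most $2aB/\ell\le10a/\eta$ in modulus. Apply Lemma 3 with $k$ a large multiple of $a/\eta$. The modes are bounded by $O(Te^{10a/\eta})$. The approximations and the errors of a run at precision $b$ change $y_t$ by $O(Te^{10a/\eta-2k}+Te^{-b})$. For suitable $k,b=O_\eta(a)$, the total error is below $e^{-a}$.

*Remaining cases.* If $\ell>T$, take $\lambda\in\Lambda_0$, force one mode by $(\lambda/\mu)^tu_t$, and multiply it by $(\mu/\lambda)^t$. This is exact, and it is implemented in the same way because $\alpha t\le a$. If $\ell<1/2$, then $|\mu|<e^{-2a}$ and $y_t=u_t$ is accurate enough. □

### B.3 Whole networks

Build the digits of $t$ once, by Proposition 1. For each trained eigenvalue with horizon $\ell\in[1/2,T]$, definition (2) gives $\lambda\in\Lambda$ with $\ell(\lambda)\ge\ell$ and $\min\{\ell(\lambda),T\}\le2G\ell$. At the upper end we use an element of $\Lambda_0$. Proposition 2 with $\eta=1$ therefore realises any trained mode with $O(G)$ frozen modes and $O(Ga^2)$ units.

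Replace each trained mode by this subnetwork, dividing its forcing by $2e^{a/3}$ and multiplying its output by the same factor. The subnetwork is causal. So, provided its forcing has been bounded by $2e^{a/3}$ up to time $t$, its output $\hat x$ is within $2e^{-2a/3}$ of the exact response up to time $t$. Consequently

$$|\hat x_t-\mu\hat x_{t-1}-v_t|\le4e^{-2a/3}\le e^{-a/3}.$$

By induction over time and over the order of the units, the signals $\hat x$ form a run of the trained network at precision $a/3$. At each stage the partial run supplies the required bound on the next forcing. The outputs therefore have the accuracy of the trained network. The bounds on depth, size, modes and precision follow by adding up the subnetworks. □

## C PROOF OF THEOREM 2

Put $b=Ka$ and $\Delta=\lfloor\ell/(4L)\rfloor\ge\ell/(8L)$. We run the undriven modes without errors, so they are functions of $t$ alone. The *level* of a driven mode is the largest number of driven modes on a path ending at it. Call a driven mode *fast* if $|\lambda|^\Delta\le e^{-3b}$, and *slow* otherwise. A slow mode has

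$$\ell_j>\frac{\Delta}{3K}\ge\frac{\ell}{24KL}. \tag{5}$$

**A special run.** We assign one run to each input. For a fast mode, choose the error $-\lambda^\Delta v_{t-\Delta}$ at step $t$, with $v_s=0$ for $s\le0$. Its modulus is at most $2e^{-2b}\le e^{-b}$, and it gives

$$x_t=\sum_{h=0}^{\Delta-1}\lambda^hv_{t-h}. \tag{6}$$

For a slow mode, fix a rule $[\,\cdot\,]$ that rounds to a nearest point of $e^{-b}\mathbb Z[i]$. Choose the error so that $z_t=\lambda^{-t}x_t$ satisfies

$$z_t=z_{t-1}+[\lambda^{-t}v_t]. \tag{7}$$

This error has modulus at most $|\lambda|^te^{-b}\le e^{-b}$. Since $z_t$ is a lattice point and $|z_t|\le e^{b+at/\ell_j}$, the mode takes at most

$$\big(2e^{2b+at/\ell_j}+1\big)^2\le e^{6b+2at/\ell_j} \tag{8}$$

values at time $t$, over all inputs.

**Runs that end together merge early.** Suppose two inputs agree on $(s,t_1]$, where $t_1\ge s+L\Delta$, and all their slow modes agree at time $t_1$. We claim that their modes of level $h$ agree on $[s+h\Delta,t_1]$.

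By induction, the forcings of level $h$ agree on $(s+(h-1)\Delta,t_1]$. For a fast mode, the claim follows from (6). For a slow mode, (7) shows that the difference of the two values of $z_t$ is constant on that interval. It vanishes at $t_1$, so it vanishes throughout. This proves the claim. In particular, the two outputs agree at time $s+L\Delta$.

**Counting inputs.** Let $\delta=e^{-a/2}$ and $P=\lceil\ell/2+2\ell/a\rceil$. Then

$$L\Delta+1\le P\le\tfrac\ell2\,(1+4/a+2/\ell)\le T.$$

Put $H=\lfloor T/P\rfloor$ and $t_1=HP\ge T/2$. Consider the inputs that vanish except at the times $1,P+1,\dots,(H-1)P+1$, where each channel takes a value of $\delta\mathbb Z[i]$ in the unit disc. There are at least $(\sqrt2/\delta-1)^2\ge e^a$ such values, and so at least $e^{anH}$ such inputs.

Take two of them, and let $s$ be the last time at which they differ. Since $|\mu|^P\le e^{-2}\delta$, their targets at time $s$ differ in some channel by at least

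$$\delta-2\sum_{h\ge1}|\mu|^{hP}\ge\delta/2.$$

At time $s+L\Delta\le t_1$, the difference is still at least $\tfrac12\delta e^{-a/4}>2e^{-a}$. The outputs must differ there. By the claim, the slow modes must differ at time $t_1$.

The slow modes at time $t_1$ thus determine the input, and (8) gives

$$anH\le\sum_{\text{slow }j}\big(6Ka+2at_1/\ell_j\big).$$

Dividing by $2at_1$ yields

$$\frac n{2P}\le\sum_{\text{slow }j}\Big(\frac1{\ell_j}+\frac{6K}T\Big).$$

With (5) and the upper bound on $P$, this proves (a).

**Part (b).** Let $s_j<s_{j+1}$ attain the maximum in (2). Choose $\mu$ with $\ell=24KLs_j$, so that $4L\le\ell\le s_{j+1}\le T$. Every mode counted in (3) has horizon greater than $s_j$, and hence at least $s_{j+1}$. It contributes at most $7K/s_{j+1}$. The right side of (3) is at least $n/(2\ell)$. The number of modes is therefore at least $ns_{j+1}/(14K\ell)=nG/(336K^2L)$. □

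## D PROOF OF THEOREM 3

Part (a) follows from Propositions 1 and 2 with $a=\max\{8,\ln T\}$ and $\ell=\infty$.

For (b), note that for every $\kappa$ there are arbitrarily large $q$ with

$$\|q\theta\|\le q^{-\kappa}\quad\text{for all }e(\theta)\in\Lambda_0. \tag{9}$$

If all the angles are rational, or $\Lambda_0$ is empty, take multiples of a common denominator. Otherwise, the failure of (1) gives solutions for every exponent, and no fixed $q\ge2$ is a solution for all exponents.

For such a $q$, put $T=q^{2(d+1)}$ and $\mu=e(1/(2q))$. Use the input $u_1=1$, with $u_t=0$ afterwards. The target equals $(-1)^j$ at time $1+jq$. Suppose a network as in the statement has size $W$, where we may assume $W\le T$. Constants below depend on $d$, $K$ and $\Lambda$, but not on $\kappa$.

**Simplifying the network.** Let $k=\lceil\ln^2T\rceil$, and make three replacements.

1. Replace each eigenvalue in $\Lambda_0$ by a nearest $q$-th root of unity. By (9), this changes the response of a mode by $O(T^2q^{-\kappa})\sup_t|v_t|$.
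2. Truncate each damped mode to its last $k$ forcings. As $\Lambda$ is fixed, the change is $e^{-\Omega(k)}\sup_t|v_t|$.
3. Replace each sigmoid and GELU by a piecewise polynomial. Use the Taylor polynomial of degree $k$ at the centre of each unit interval in $[-k,k]$, and the linear asymptotes outside. Both functions are analytic and $O(1+|z|)$ on $|\operatorname{Im}z|\le1$, so the uniform error is $e^{-\Omega(k)}$.

Each original unit is $T^{O(1)}$-Lipschitz, in the supremum norm over time, on signals of size $T^{O(1)}$. By induction on depth, the output changes by at most $T^{O(1)}(q^{-\kappa}+e^{-\Omega(k)})$. Choose $\kappa$ large, and then $q$ large, so that this is at most $1/4$. The real part of the new output still alternates in sign along $t=1+jq$.

**Counting pieces.** Call a signal *quasi-polynomial* on an interval if it is a polynomial in $t$ on each residue class modulo $q$. We construct partitions of $\{1,\dots,T\}$ into $P_h$ intervals, on which all signals of depth at most $h$ are quasi-polynomial of degree at most $k^h$. For the input, constants and $t$, we can take $P_0=2$. Affine combinations preserve this form, and the units of depth $h+1$ act as follows.

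- A product at most doubles the degree.
- A mode with $\lambda^q=1$ equals $\lambda^t\sum_{s\le t}\lambda^{-s}v_s$. It raises the degree by at most one and needs no new intervals.
- A truncated mode keeps the degree, once the first $k$ steps of each interval are made separate intervals.
- An activation has $O(k)$ breakpoints. On each interval and residue class, its argument is either constant or a polynomial that meets each breakpoint at most $k^h$ times on the real line. Cutting at these points, and isolating those that are integers, adds $O(qk^{h+1})$ intervals within each existing one. The degree is multiplied by at most $k$.

Hence $P_{h+1}=O(Wqk^{h+1}P_h)$, and $P_d\le(Wq)^dk^{O(1)}$.

Along $t=1+jq$, the real part of the output changes sign at most $(k^d+1)P_d$ times. It must change sign $T/q-1$ times. Therefore

$$W^d\ge\frac{T}{q^{d+1}k^{O(1)}}=\frac{\sqrt T}{(\log T)^{O(1)}},$$

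which gives $W\ge T^{1/(3d)}$ for all sufficiently large $q$ satisfying (9). □
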